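\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Hz}{\mathcal{H}_0}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{The worst-case log-density error of Gaussian process surrogates: sharp asymptotic form and optimal data selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case error, over the native Hilbert space, in the logarithm of the output probability density function (pdf) of a Gaussian process regression (GPR) surrogate. Sapsis and Blanchard proposed this error as a criterion for data selection, and stated that for small predictive variance it reduces to an output-weighted integral of the predictive standard deviation. We show that this reduction fails in general, and we replace it. We first identify the true leading term, with a proved remainder, for smooth kernels and for Mat\'ern kernels. For Mat\'ern kernels we then express the error through the pointwise predictive variance. The expression needs no uniformity of the design, and it matches the error from above and below with constants that depend only on the kernel. It involves a maximum over output scales, which in two or more dimensions cannot be replaced by a weighted integral of a power of the variance. Finally, we find the optimal sampling density, and prove that minimizing the new criterion after a pilot stage is asymptotically optimal up to a factor that depends only on the kernel.

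\textbf{Keywords}: Optimal experimental design; Gaussian process regression; Extreme events; Worst-case error; Active learning
\end{abstract}

\section{Introduction}
When every simulation or experiment is costly, the quality of a data-driven reduced-order model depends on where its few samples are placed. The choice is especially delicate if the model must reproduce the probability of rare outputs. A natural measure of accuracy is then the $L^1$ distance between the logarithms of the exact and approximate output pdfs.

Mohamad and Sapsis \cite{MS} based a sequential design on this distance and computed its first variation. Cheaper criteria, which weight the predictive variance by the ratio of the input pdf to the output pdf, followed in \cite{S20,BS}. To explain their success, Sapsis and Blanchard \cite{SB} considered the supremum of the distance over the native space of the GPR. Their main result \cite[Theorem 3.2]{SB} equates this supremum, to leading order, with a weighted integral of the predictive standard deviation. Gong and Pan \cite{GP} use the same integral as an upper bound. They observe that the derivation does not determine the correct weight, and they tune its exponent numerically.

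Two other lines of work are close to ours. Ditkowski, Fibich and Sagiv \cite{DFS} and Sagiv \cite{Sagiv} showed that uniform accuracy of a surrogate does not control its pdf, and gave upper bounds on the pdf error in terms of global norms of the gradient error. Those bounds do not identify the worst case for a given design. Krieg and Sonnleitner \cite{KS} characterized, for arbitrary designs, the worst-case error of $L^q$ approximation and of integration in Sobolev spaces, through Lebesgue norms of the distance to the design. We are not aware of a corresponding result for the output pdf.

In this work we obtain such a result. Theorem \ref{thm:smooth} gives the correct first-order term of the criterion of \cite{SB} for smooth kernels, including the Gaussian kernel. Our main result, Theorem \ref{thm:main}, concerns Mat\'ern kernels. It gives a vanishing \emph{relative} error for this term, and an explicit two-sided expression for it. Theorem \ref{thm:design} solves the resulting design problem, which settles, for these kernels and up to constants, the question of the correct weight. In Section \ref{sec:ex} we prove that the formula of \cite{SB} can be too small or too large by an unbounded factor, and that changing its weight does not repair it.

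\section{Problem setup}
The input $x\in\R^n$ has a Lipschitz pdf $p_x$ with compact support $K$. For a response $y:\R^n\to\R$, we write $p_y$ for the pdf of $y(x)$. We fix a compact interval $S$ of output values, of positive length, and compare pdfs through
\begin{equation}
\mathbb{D}(p_1,p_2)=\int_S|\log p_1(s)-\log p_2(s)|\dd s .
\end{equation}
We also fix $\kappa_0>0$, and let $U$ and $U'$ be the closed neighborhoods of $K$ of radii $\kappa_0$ and $\kappa_0/2$. The data are the exact values $Y$ of $y$ on a design $X=\{x_1,\dots,x_N\}$.

\subsection{Review of Gaussian process regression and its native space}
Let $k$ be a positive-definite kernel, with reproducing kernel Hilbert space $\Hk$ and norm $\|\cdot\|$. The predictive mean and covariance are
\[
\bar y(x)=k(x,X)k(X,X)^{-1}Y,\qquad
\bar k(x,x')=k(x,x')-k(x,X)k(X,X)^{-1}k(X,x').
\]
The space $\Hz=\{g\in\Hk:g|_X=0\}$ has reproducing kernel $\bar k$ and is orthogonal to $\bar y$. The responses that agree with the data are the functions $\bar y+g$ with $g\in\Hz$, and (see \cite{Wendland,ST})
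\begin{equation}\label{eq:power}
\bar\sigma(x)\triangleq\bar k(x,x)^{1/2}=\sup\{|g(x)|:g\in\Hz,\ \|g\|\le1\}.
\end{equation}
We work in one of two settings.
\begin{itemize}
\item[(S)] \emph{Smooth kernels.} The unit ball of $\Hk$ is bounded in $C^q(\R^n)$ for an integer $q\ge3$, and $p_x\in C^2$. We put $\alpha=1/2$. The Gaussian kernel qualifies for every $q$.
\item[(M)] \emph{Mat\'ern kernels.} $\Hk$ is the Sobolev space $H^\tau(\R^n)$ with an equivalent norm, where $\tau\ge2$ and $\nu\triangleq\tau-n/2>1$. We put $\alpha=\min(\nu-1,1/2)$. This includes every Mat\'ern kernel of order $\nu\ge3/2$.
\end{itemize}
In setting (M), $H^\tau$ embeds in $W^{2,n/(1-\alpha)}$. Hence, in both settings, functions $y$ in a fixed ball of $\Hk$ have uniformly bounded and uniformly $\alpha$-H\"older gradients, and
\begin{equation}\label{eq:hess}
\big\|1+|\nabla^2y|\big\|_{L^2(B)}\le Ct^{n/2-1+\alpha}\quad\text{on every ball $B$ of radius $t\le1$.}
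\end{equation}

\begin{definition}
A function $y\in\Hk$ is $\kappa$-regular if $\|y\|\le1$, if $|\nabla y(x)|\ge\kappa$ for all $x\in U$ with $\dist(y(x),S)\le\kappa$, and if $p_y\ge\kappa$ on $S$.
\end{definition}

\noindent Critical points are thus allowed at levels away from $S$. Throughout, $c_k$ and $C_k$ denote positive constants that depend only on the kernel (and so on $n$). The constants $c$ and $C$, and all thresholds of smallness, may also depend on $p_x$, $S$, $\kappa_0$, $\kappa$ and $q$. They do not depend on the data.

In setting (M) we define the \emph{local length scale} $\ell=\bar\sigma^{1/\nu}$. We need a local form of the standard estimate for functions with scattered zeros \cite{NWW,KS}. Let $|g|_{\tau,B}$ be the Sobolev--Slobodeckij seminorm of order $\tau$ on a ball $B$. For a family of balls of bounded overlap, $\sum_B|g|_{\tau,B}^2$ is at most $C_k\|g\|^2$ times the overlap.

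\begin{lemma}\label{lem:zeros}
In setting (M) there is $\theta\in(0,1/8)$, depending only on $n$ and $\tau$, with the following property. Let a ball $B$ of radius $t$ contain a ball $B'$ of radius $t/8$ whose points all lie within $\theta t$ of $X\cap B$. Then every $g\in\Hz$ satisfies
\begin{equation}\label{eq:zeros}
\|\nabla^lg\|_{L^2(B)}\le C_kt^{\tau-l}|g|_{\tau,B}\ \ (l\le2),\qquad
\|\nabla^lg\|_{L^\infty(B)}\le C_kt^{\nu-l}|g|_{\tau,B}\ \ (l\le1).
\end{equation}
In particular $\ell\le C_kt$ on $B$. Moreover, $\ell(x)\ge c_k\min\{1,\dist(x,X)\}$ for every design and every $x$.
\end{lemma}
\noindent\textbf{Proof: } Rescale to $t=1$. By the Bramble--Hilbert lemma \cite{DS} and Sobolev embedding, some polynomial $P$ of degree less than $\tau$ satisfies $\|g-P\|_{C^1(B)}+\|g-P\|_{H^2(B)}\le C_k|g|_{\tau,B}$. Equivalence of norms on polynomials gives
\[
\|P\|_{C^2(B)}\le C_k\sup_{B'}|P|\le C_k\max_{X\cap B}|P|+C_k\theta\|P\|_{C^2(B)} .
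\]
For small $\theta$ the last term is absorbed. Since $|P|=|g-P|$ on $X$, we obtain \eqref{eq:zeros}. The bounds on $\ell$ follow from \eqref{eq:power}. For the lower one, take for $g$ a smooth bump centered at $x$, of radius $d=\min\{1,\dist(x,X)\}$ and height $c_kd^{\nu}$. $\blacksquare$

\subsection{Worst-case criterion for data selection}
For $0<r\le1$ we study
\begin{equation}
Q\triangleq\sup\big\{\mathbb{D}(p_{\bar y+g},p_{\bar y}):g\in\Hz,\ \|g\|\le r\big\}.
\end{equation}
For $r^2=1-\|\bar y\|^2$, this is the supremum over the responses in the unit ball that agree with the data. The choice $r=1$ corresponds to the bound $|y-\bar y|\le\bar\sigma$ used in \cite{SB}. Our estimates are uniform in $r$. Their leading terms are homogeneous in $g$, so they hold equally for the sphere $\|g\|=r$. As in \cite{SB}, candidate inputs are scored by adding them to $X$ with the outputs predicted by $\bar y$. This shrinks $\Hz$ and leaves $\bar y$ unchanged.

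Assume that $\bar y$ is $\kappa$-regular, and put
\[
\Omega=\{x\in U:\bar y(x)\in S\},\qquad a=|\nabla\bar y|,\qquad v=\frac{\nabla\bar y}{a^2},\qquad w=\frac{p_x}{p_{\bar y}(\bar y)} .
\]
The function $w$ is the usual likelihood ratio. In its computable form, the assertion of \cite{SB} is
\begin{equation}\label{eq:SB}
Q=Q_B+\mathcal O(\bar\sigma^2),\qquad
Q_B\triangleq\int_\Omega\frac{p_x\,|p'_{\bar y}(\bar y)|}{p_{\bar y}(\bar y)^2}\,\bar\sigma\dd x .
\end{equation}
The likelihood-weighted criterion $\int_\Omega w\bar\sigma^2\dd x$ is deduced there from \eqref{eq:SB} by the Cauchy--Schwarz inequality.

\section{Asymptotic form of the worst-case criterion}
We begin with an exact version of the first-variation formula of \cite{MS}. Let $f$ be integrable with compact support, and let $y\in C^1$ have no critical point on that support. We write $y_\#f$ for the density of the image of $f\dd x$ under $y$. Thus $\int\phi\,y_\#f\dd s=\int\phi(y)f\dd x$, and $\|y_\#f\|_{L^1(S)}\le\int_{y\in S}|f|\dd x$. For a compactly supported vector field $Z\in W^{1,1}$, the identity $\int\phi'(y)\,Z\cdot\nabla y=-\int\phi(y)\dv Z$ gives
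\begin{equation}\label{eq:T1}
y_\#(Z\cdot\nabla y)(s)=\int_{y<s}\dv Z\dd x .
\end{equation}
Next, let $y_t=y_0+tg$ with $y_0,g\in C^1\cap H^2_{\rm loc}$, and put $v_t=\nabla y_t/|\nabla y_t|^2$. Suppose that $f\in H^1$ has compact support, on which $\nabla y_t\ne0$ for $0\le t\le1$. Then $\frac{\mathrm d}{\mathrm dt}\int\phi(y_t)f=\int\nabla[\phi(y_t)]\cdot v_t\,gf$, and integration by parts gives
\begin{equation}\label{eq:T2}
(y_1)_\#f-(y_0)_\#f=-\int_0^1(y_t)_\#\dv(fgv_t)\dd t .
\end{equation}

These identities lead us to the linear operator and the norm
\begin{equation}\label{eq:A}
Lg\triangleq\frac{\bar y_\#\big[1_\Omega\dv(p_xgv)\big]}{p_{\bar y}}\quad\text{on }S,\qquad
A\triangleq\sup_{g\in\Hz,\ \|g\|\le1}\|Lg\|_{L^1(S)} .
\end{equation}
By the coarea formula, $L_s:g\mapsto Lg(s)$ is a bounded functional for almost every $s$, with norm integrable over $S$. Duality between $L^1$ and $L^\infty$ therefore gives
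\begin{equation}\label{eq:cov}
A^2=\sup_{|\phi|\le1}\int_S\!\int_S\phi(s)\phi(s')\,(L_s\otimes L_{s'})\bar k\dd s\dd s' .
\end{equation}
Once $S$ is discretized, this is the maximum of a positive semidefinite quadratic form over a cube. Semidefinite programming approximates such a maximum within a factor $\pi/2$ \cite{Nesterov}.

To apply \eqref{eq:T1} and \eqref{eq:T2} we localize the input pdf. Let $\tilde p=p_x\,\chi(\bar y)$, where $\chi:\R\to[0,1]$ is smooth, equals $1$ within $\kappa/2$ of $S$, and vanishes beyond distance $\kappa$ from $S$.

\begin{lemma}\label{lem:lin}
Let $\bar y$ be any $\kappa$-regular function. Let $\|g\|\le2$, let $\gamma_0=\sup_K|g|$ and $\gamma_1=\sup_K|\nabla g|$ be small, and put $y_t=\bar y+tg$.
\begin{enumerate}
\item[(a)] For $s\in S$ and $\delta>0$, the slab $\{x\in K:|\bar y(x)-s|\le\delta\}$ has volume at most $C\delta$.
\item[(b)] The $\frac12$-H\"older norm of $p_{\bar y}$ on $S$ is at most $C$, and $\|p_{y_1}-p_{\bar y}\|_{L^\infty(S)}\le C(\gamma_0^{1/2}+\gamma_1)$. In setting (S), $\gamma_0^{1/2}$ may be replaced by $\gamma_0$.
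\item[(c)] For every $G\in H^1$ supported in the support of $\tilde p$,
\[
\|p_{y_1}-p_{\bar y}+\bar y_\#G\|_{L^1(S)}\le2\sup_{0\le t\le1}\int_{y_t\in S}\big(|\dv(\tilde pgv_t)-G|+|\dv(Ggv_t)|\big)\dd x .
\]
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof: } (a) We may assume $\delta\le\kappa$. Cover $K$ by a bounded number of small balls. On each ball that meets the slab, one fixed directional derivative of $\bar y$ is at least $\kappa/2$. Now apply Fubini's theorem.

(b) On the support of $\tilde p$ we have $|\nabla y_t|\ge\kappa/2$, and on $S$ we have $p_{y_t}=(y_t)_\#\tilde p$. Apply \eqref{eq:T1} with $Z=\tilde pv$. For $s\in S$ this gives
\[
p_{\bar y}(s)=\int_{\bar y<s}\dv Z\dd x,\qquad
\big(1+\mathcal O(\gamma_1)\big)\,p_{y_1}(s)=\int_{y_1<s}\dv Z\dd x,
\]
since $Z\cdot\nabla y_1=\tilde p\,(1+v\cdot\nabla g)$. Within $K$, the two domains of integration differ only inside the slab $|\bar y-s|\le\gamma_0$. The function $\dv Z$ is bounded in $L^2$, and in setting (S) it is bounded in $L^\infty$. The claims follow from (a) and the Cauchy--Schwarz inequality.

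(c) Apply \eqref{eq:T2} with $f=\tilde p$, and replace $\dv(\tilde pgv_t)$ by $G$. This produces the first error term. Then apply \eqref{eq:T2} on $[0,t]$ with $f=G$, to replace $(y_t)_\#G$ by $\bar y_\#G$. This produces the second. $\blacksquare$

\begin{theorem}\label{thm:smooth}
In setting (S), let $\bar y$ be $\kappa$-regular and let $\varepsilon=\sup_U\bar\sigma$ be small. Then
\[
|Q-rA|\le Cr^2\varepsilon^{2-2/q}.
\]
\end{theorem}
\noindent\textbf{Proof: } Let $g\in\Hz$ with $\|g\|\le r$. Then $|g|\le r\varepsilon$ on $U$ and $\|g\|_{C^q}\le Cr$. The Landau--Kolmogorov inequality on balls of radius $\kappa_0$ gives $\sup_K|\nabla^lg|\le Cr\varepsilon^{1-l/q}$ for $l\le2$. Take $G=\dv(\tilde pgv)$ in Lemma \ref{lem:lin}(c). Both integrands are bounded by
\[
C\big(g^2+|\nabla g|^2+|g||\nabla^2g|\big)\le Cr^2\varepsilon^{2-2/q}.
\]
The same bound therefore holds for the $L^1(S)$ norm of $(p_{y_1}-p_{\bar y})/p_{\bar y}+Lg$. By Lemma \ref{lem:lin}(b), replacing $(p_{y_1}-p_{\bar y})/p_{\bar y}$ by $\log(p_{y_1}/p_{\bar y})$ costs at most $C(\gamma_0+\gamma_1)^2$, which is of the same order. Taking the supremum over $g$ finishes the proof. $\blacksquare$

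We can now see where \eqref{eq:SB} departs from the true leading term. If $\bar g(s)$ is the conditional mean of $g(x)$ given $\bar y(x)=s$, then \eqref{eq:T1} gives
\[
Lg=\bar g\,'+\frac{p'_{\bar y}}{p_{\bar y}}\,\bar g .
\]
The derivation in \cite{SB} loses the term $\bar g\,'$. It also substitutes $\bar\sigma$ for $g$, although the maximizer in \eqref{eq:power} depends on $x$. Section \ref{sec:ex} shows that the resulting formula can have the wrong order of magnitude.

\subsection{The case of Mat\'ern kernels}
Theorem \ref{thm:smooth} leaves two questions open. Its remainder is not shown to be small compared with $A$, and $A$ involves the whole predictive covariance. In setting (M) we answer both.

The product $a\ell$ is the local length scale measured in units of the output. Let $\mu$ be the measure on $\Omega$ with $\mathrm d\mu=w^2a^{-2\tau}\dd x$, and define
\begin{equation}\label{eq:M}
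\cM(s)\triangleq\sup_{\delta>0}\ \delta^{2\tau-3}\,
\mu\big\{x:|\bar y(x)-s|\le\delta\le a(x)\,\bar\sigma(x)^{1/\nu}\big\},\qquad
M^2\triangleq\int_S\cM(s)\dd s .
\end{equation}
Like $Q_B$, the quantity $M$ depends on the predictive covariance only through $\bar\sigma$. Remainders will be measured by
\[
h\triangleq\sup_U\ell,\qquad E^2\triangleq\int_\Omega\ell^{\,2\tau-2+2\alpha}\dd x .
\]

\begin{theorem}\label{thm:main}
In setting (M), the following hold for every dataset for which $\bar y$ is $\kappa$-regular and $h$ is small.
\begin{enumerate}
\item[(i)] $|Q/r-A|\le C(h^\alpha A+E)$.
\item[(ii)] $c_kM-CE\le A\le C_kM+CE$.
\item[(iii)] If $p_x\ge\kappa$ on $\Omega$, or if $h\le N^{-1/n}/\kappa$, then $E\le Ch^\alpha M$. In either case,
\begin{equation}\label{eq:main}
Q=rA\,\big(1+\mathcal O(h^\alpha)\big)\qquad\text{and}\qquad c_k\,rM\le Q\le C_k\,rM .
\end{equation}
\end{enumerate}
\end{theorem}

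\noindent Under the first alternative in (iii), the design may be arbitrarily clustered or graded. The constants $c_k$ and $C_k$ do not depend on the response, the input pdf or $S$. In particular, they do not deteriorate as $S$ moves into the tail, although the threshold for $h$ may.

The proof uses two lemmas. The first covers $\Omega$ by balls adapted to the design. The idea of combining local estimates on such balls with bumps placed in the holes of the design is taken from \cite{KS}. Note that Lemma \ref{lem:zeros} gives $\dist(x,X)\le C_kh$ on $U$. Applying it again on balls of radius $C_kh$ gives
\begin{equation}\label{eq:global}
|g|\le h^\nu\|g\|\quad\text{and}\quad|\nabla g|\le C_kh^{\nu-1}\|g\|\quad\text{on }U',\qquad g\in\Hz .
\end{equation}

\begin{lemma}\label{lem:cover}
Under the hypotheses of Theorem \ref{thm:main}, there are finitely many balls $B_j=B(\xi_j,\rho_j)$ and finitely many disjoint open balls $H_i=B(z_i,d_i)\subset\Omega\setminus X$, all of radius at most $C_kh$, with the following properties.
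\begin{enumerate}
\item[(a)] The balls $B(\xi_j,\rho_j/9)$ cover $\Omega'=\Omega\cap U'$. The $B_j$ have overlap at most $C_k$, intersecting ones have comparable radii, and \eqref{eq:zeros} holds on each of them.
\item[(b)] Each $j$ is assigned to one index $i$, written $j\to i$, so that $B_j\subset H_i^*$. Here $H_i^*=B(z_i,C_kd_i)\subset U$.
\item[(c)] $\sum_j\rho_j^{2\tau-2+n+2\alpha}\le C_k\sum_id_i^{2\tau-2+n+2\alpha}\le C_kE^2$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof: } Let $\Lambda=2/\theta$, and define
\[
d(z)=\dist(z,X\cup\Omega^c),\qquad \rho(x)=\max_{z\in\Omega}\big(\Lambda d(z)-\tfrac14|x-z|\big).
\]
The function $\rho$ is $\frac14$-Lipschitz and at most $C_kh$.

Fix $x\in\Omega'$. Let $\mathbf u=\pm\nabla\bar y(x)/a(x)$, with the sign chosen so that $\bar y$ moves towards the farther endpoint of $S$. Since $\nabla\bar y$ is H\"older continuous, $B(x+t\mathbf u/2,t/4)\subset\Omega$ for all $t\le c$. For very small $t$ this ball also misses $X$, so $\rho(x)\ge\Lambda t/4-t/8>0$. Now take $t=\rho(x)$ and $z\in B(x+t\mathbf u/2,t/8)$. The definition of $\rho$ gives $d(z)\le2t/\Lambda=\theta t$, whereas $\dist(z,\Omega^c)\ge t/8$. Hence $z$ lies within $\theta t$ of a point of $X\cap B(x,t)$, and \eqref{eq:zeros} holds on $B(x,\rho(x))$.

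Choose a maximal family of points $\xi_j\in\Omega'$ for which the balls $B(\xi_j,\rho_j/20)$ are disjoint, where $\rho_j=\rho(\xi_j)$. The family is finite, because $\rho$ is positive and continuous on the compact set $\Omega'$. By maximality, each $x\in\Omega'$ satisfies $|x-\xi_j|<(\rho(x)+\rho_j)/20$ for some $j$. The Lipschitz bound then gives $|x-\xi_j|<\rho_j/9$. It also shows that the radii of intersecting balls $B_j$ have ratio at most $5/3$. A comparison of volumes bounds the overlap, and (a) follows.

If $z$ attains the maximum that defines $\rho(\xi_j)$, then $B_j\subset B(z,4\Lambda d(z))$. Apply the Vitali covering lemma to the finitely many balls $B(z,d(z))$ obtained in this way. It yields disjoint balls $H_i$ among them such that each $B(z,d(z))$ meets some $H_i$ with $d_i\ge d(z)$. Then $B_j\subset H_i^*\triangleq B(z_i,(4\Lambda+2)d_i)$. This ball lies within $C_kh$ of $U'$, and hence in $U$. This proves (b).

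For (c), bounded overlap gives $\sum_{j\to i}\rho_j^n\le C_kd_i^n$, and Lemma \ref{lem:zeros} gives $\ell\ge c_kd_i$ on $B(z_i,d_i/2)$. $\blacksquare$

The second lemma concerns the output axis. Its arguments are standard in harmonic analysis (compare \cite{FJ}), and we include them for completeness. Dyadic intervals are half-open, and $DI$ is the concentric dilate of $I$ by a factor $D\ge1$.

\begin{lemma}\label{lem:dyadic}
Let $m=(m_I)$ be a finitely supported family of nonnegative numbers indexed by the dyadic intervals. Put $b(s)=\max_{I\ni s}m_I/|I|$ and $\cN(m)=\int b\dd s$.
\begin{enumerate}
\item[(a)] $\int\max_{DI\ni s}(m_I/|I|)\dd s\le D\,\cN(m)$.
\item[(b)] Let $f_I\in H^1(\R)$ have mean zero, vanish outside $DI$, and satisfy $\|f_I'\|_{L^2}\le m_I^{1/2}e_I|I|^{-3/2}$. Then $\|\sum_If_I\|_{L^1}\le C_D\,\cN(m)^{1/2}(\sum_Ie_I^2)^{1/2}$, where $C_D$ depends only on $D$.
\item[(c)] There are a finite family $\mathcal G$ of dyadic intervals and disjoint sets $Z_I\subset I$, $I\in\mathcal G$, such that $|Z_I|\ge|I|/2$ and $\sum_{I\in\mathcal G}m_I\ge\cN(m)/6$.
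\end{enumerate}
\end{lemma}
\noindent\textbf{Proof: } (a) The set $\{b>t\}$ is the disjoint union of the maximal intervals with $m_I/|I|>t$. Their dilates cover the corresponding level set of the integrand. Integrate over $t$.

For the other two parts let $O_l=\{b>4^l\}$, $l\in\mathbb Z$, so that $\frac13\cN(m)\le\sum_l4^l|O_l|\le\frac43\cN(m)$.

(b) Fix $l$ and consider the group of intervals with $4^l<m_I/|I|\le4^{l+1}$. Let $F_j$ be the sum of the $f_I$ in this group with $|I|=2^{-j}$, let $\Phi_j$ be its compactly supported primitive, and let $\beta_j^2=4^{l+1}\sum e_I^2$ over the same intervals. The primitive of $f_I$ vanishes outside $DI$. Bounded overlap and the Poincar\'e inequality therefore give $\|F_j'\|_{L^2}\le C_D2^j\beta_j$ and $\|\Phi_j\|_{L^2}\le C_D2^{-j}\beta_j$. For $j\le j'$ we obtain
\[
|\langle F_j,F_{j'}\rangle|=|\langle F_j',\Phi_{j'}\rangle|\le C_D2^{j-j'}\beta_j\beta_{j'},
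\]
so that $\|\sum_jF_j\|_{L^2}^2\le C_D\sum_j\beta_j^2$. The sum vanishes outside a set of measure $D|O_l|$. Its $L^1$ norm is thus at most $C_D(4^l|O_l|)^{1/2}(\sum e_I^2)^{1/2}$, where the last sum runs over the group. Sum over $l$ and use the Cauchy--Schwarz inequality.

(c) For each $l$, take the maximal intervals with $m_I/|I|>4^l$, and keep those with $|I\cap O_{l+1}|\le|I|/2$. Put $Z_I=I\setminus O_{l+1}\subset O_l\setminus O_{l+1}$. These sets are disjoint, and no interval is kept twice. The discarded intervals have total length at most $2|O_{l+1}|$. Therefore
\[
\sum_{I\in\mathcal G}m_I\ge\sum_l4^l\big(|O_l|-2|O_{l+1}|\big)=\tfrac12\sum_l4^l|O_l|\ge\tfrac16\cN(m).\qquad\blacksquare
\]

\noindent\textbf{Proof of Theorem \ref{thm:main}: }

\smallskip\noindent\emph{Step 1: linearization.} Let $g\in\Hz$ with $\|g\|\le r$, and let $y_t=\bar y+tg$. We first show that every $x\in K$ with $y_t(x)\in S$ lies in some $B_j$. We have $\dist(\bar y(x),S)\le|g(x)|$. Moving from $x$ in the direction $\pm\nabla\bar y(x)$, we reach a point $x'\in\Omega'$ with $|x-x'|\le2|g(x)|/\kappa$. The gradient bound in \eqref{eq:global} improves this to $|x-x'|\le4|g(x')|/\kappa$. Choose $j$ with $|x'-\xi_j|<\rho_j/9$. By \eqref{eq:zeros} and $\nu>1$, we get $|x-x'|\le C\rho_j^\nu<\rho_j/4$, and so $x\in B_j$.

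Now take $G=\tilde p\,v\cdot\nabla g$ in Lemma \ref{lem:lin}(c). Both integrands there, including the first one at $t=0$, are at most
\[
C|\nabla g|^2+C|g|\big(1+|\nabla^2\bar y|+|\nabla^2g|\big).
\]
By \eqref{eq:zeros}, \eqref{eq:hess} and $\tau-1\ge n/2+\alpha$, the integral of this function over $B_j$ is at most $C\rho_j^{\tau-1+n/2+\alpha}|g|_{\tau,B_j}$. Summing with the Cauchy--Schwarz inequality and Lemma \ref{lem:cover}(c), we find
\[
\big\|(p_{y_1}-p_{\bar y})/p_{\bar y}+Lg\big\|_{L^1(S)}\le CrE .
\]
By Lemma \ref{lem:lin}(b) and \eqref{eq:global}, we have $|\log(p_{y_1}/p_{\bar y})|=(1+\mathcal O(h^\alpha))\,|p_{y_1}-p_{\bar y}|/p_{\bar y}$ on $S$. Taking the supremum over $g$ proves (i).

\smallskip\noindent\emph{Step 2: freezing the coefficients.} Let $s_i,a_i,w_i$ be the values of $\bar y,a,w$ at $z_i$. Since $h$ is small, $a_i/2\le a\le2a_i$ on $H_i^*$. Let $I_i$ be the dyadic interval that contains $s_i$ and satisfies $|I_i|\le a_id_i/4<2|I_i|$. Define
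\begin{equation}\label{eq:m}
m_i=(w_i/a_i)^2\,d_i^{2\tau-2+n},\qquad m_I=\sum_{i:\,I_i=I}m_i .
\end{equation}
Near $z_i$ we use orthonormal coordinates $(u,x')$ centered at $z_i$, with $u$ along $\nabla\bar y(z_i)$. Suppose that the functions $g_i\in\Hz$ satisfy
\begin{equation}\label{eq:atoms}
g_i=0\text{ outside }H_i^*,\qquad\|\nabla^lg_i\|_{L^2}\le C_kd_i^{\tau-l}|e_i|\ \ (l\le2),\qquad\sum_ie_i^2\le C_k .
\end{equation}
Put $G_i=(w_i/a_i)\,\partial_ug_i$, and let $\hat y_i=s_i+a_iu$ be the affine approximation of $\bar y$. Then
\begin{equation}\label{eq:fi}
f_i(s)\triangleq(\hat y_i)_\#G_i(s)=\frac{w_i}{a_i^2}\int\partial_ug_i\Big(\frac{s-s_i}{a_i},x'\Big)\dd x' ,
\end{equation}
where the integral is omitted if $n=1$. We claim that
\begin{equation}\label{eq:freeze}
\sum_i\|Lg_i-f_i\|_{L^1(S)}\le CE .
\end{equation}
On $S$, the function $Lg_i$ is the image under $\bar y_\#$ of $wv\cdot\nabla g_i+g_i\dv(p_xv)/p_{\bar y}(\bar y)$, restricted to $\Omega$. By Lemma \ref{lem:lin}(b), $wv$ is $\alpha$-H\"older on $\Omega$. Hence
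\[
\|Lg_i-\bar y_\#G_i\|_{L^1(S)}\le C\int\big(d_i^\alpha|\nabla g_i|+|g_i|(1+|\nabla^2\bar y|)\big)\dd x .
\]
On $H_i^*$ we have $|\hat y_i-\bar y|\le Cd_i^{1+\alpha}$ and $|\nabla(\hat y_i-\bar y)|\le Cd_i^\alpha$. Applying \eqref{eq:T2} along the segment from $\bar y$ to $\hat y_i$ gives
\[
\|\bar y_\#G_i-f_i\|_{L^1}\le C\int\big(d_i^\alpha|\nabla g_i|+d_i^{1+\alpha}|\nabla^2g_i|+d_i^{1+\alpha}|\nabla g_i||\nabla^2\bar y|\big)\dd x .
\]
By \eqref{eq:atoms} and \eqref{eq:hess}, both right-hand sides are at most $Cd_i^{\tau-1+n/2+\alpha}|e_i|$. Lemma \ref{lem:cover}(c) now yields \eqref{eq:freeze}.

\smallskip\noindent\emph{Step 3: upper bound for $A$.} By Lemma \ref{lem:cover}(a), there are $\chi_j\in C_c^\infty(B_j)$ with $\sum_j\chi_j=1$ near $\Omega'$ and $|\nabla^l\chi_j|\le C_k\rho_j^{-l}$ for $l\le2$. Given $g\in\Hz$ with $\|g\|\le1$, put
\[
g_i=\sum_{j\to i}\chi_jg,\qquad e_i^2=\sum_{j\to i}|g|_{\tau,B_j}^2 .
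\]
Then $Lg=\sum_iLg_i$. Conditions \eqref{eq:atoms} follow from \eqref{eq:zeros} and bounded overlap, because $\rho_j\le C_kd_i$ and $\tau\ge2$. The function $f_i$ has mean zero and vanishes outside $DI_i$, for some $D=C_k$. Differentiating \eqref{eq:fi} and using the Cauchy--Schwarz inequality in $x'$, we get
\[
\|f_i'\|_{L^2}^2\le C_kw_i^2a_i^{-5}d_i^{n-1}\|\nabla^2g_i\|_{L^2}^2\le C_km_ie_i^2|I_i|^{-3}.
\]
Thus Lemma \ref{lem:dyadic}(b) applies to $f_I=\sum_{I_i=I}f_i$, with $e_I^2=C_k\sum_{I_i=I}e_i^2$. Together with \eqref{eq:freeze}, it gives
\begin{equation}\label{eq:up}
A\le C_k\,\cN(m)^{1/2}+CE .
\end{equation}

\smallskip\noindent\emph{Step 4: lower bound for $A$.} Fix $\Psi\in C_c^\infty(-\frac12,\frac12)$ with $\Psi'=1$ on $[-\frac14,\frac14]$. Fix also a smooth $\zeta$ supported in $\{|x'|<\frac12\}$ with integral $1$ (take $\zeta=1$ if $n=1$). For $\sum_ie_i^2=1$, let
\[
g_i=e_id_i^\nu\,\Psi(u/d_i)\,\zeta(x'/d_i),\qquad g=\sum_ig_i .
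\]
Each $g_i$ is supported in $H_i$. Hence $g\in\Hz$, and \eqref{eq:atoms} holds. Since the supports are disjoint, $\|g\|_{H^l}^2\le C_k\sum_ie_i^2d_i^{2(\tau-l)}$ for $l=0$ and $l=\lceil\tau\rceil$, whatever the coefficients. Interpolating the linear map $(e_i)\mapsto g$ between these weighted sequence spaces gives $\|g\|\le C_k$. Formula \eqref{eq:fi} becomes
\[
f_i=e_i\varphi_i,\qquad\varphi_i(s)=\frac{m_i^{1/2}}{a_id_i}\,\Psi'\Big(\frac{s-s_i}{a_id_i}\Big).
\]
Because $H_i\subset\Omega$ and $d_i$ is small, $S$ contains $[s_i-a_id_i/2,\,s_i+a_id_i/2]$, and hence the support of $\varphi_i$. On $I_i$ we have $\varphi_i\ge m_i^{1/2}/(8|I_i|)$.

Take $\mathcal G$ and $Z_I$ from Lemma \ref{lem:dyadic}(c), and let $\phi=\sum_{I\in\mathcal G}\pm1_{Z_I}$, so that $|\phi|\le1$. Averaging over the signs shows that, for some choice of them,
\[
\sum_i\langle\phi,\varphi_i\rangle^2\ge\sum_i\sum_{I\in\mathcal G}\langle1_{Z_I},\varphi_i\rangle^2\ge\frac1{256}\sum_{I\in\mathcal G}m_I\ge c_k\,\cN(m).
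\]
In the second inequality we kept only the terms with $I=I_i$. Choose $e_i$ proportional to $\langle\phi,\varphi_i\rangle$. Testing against $\phi$ gives $\|\sum_if_i\|_{L^1(S)}\ge c_k\cN(m)^{1/2}$. By \eqref{eq:freeze},
\begin{equation}\label{eq:low}
A\ge c_k\,\cN(m)^{1/2}-CE .
\end{equation}

\smallskip\noindent\emph{Step 5: return to the predictive variance.} Define $m^+$ and $m^-$ as in \eqref{eq:m}, with $w_i$ replaced by the supremum and the infimum of $w$ on $H_i^*\cap\Omega$. Then $m_i^-\le m_i\le m_i^+\le2m_i^-+Cd_i^{2\tau-2+n+2\alpha}$. The functional $\cN$ is monotone, subadditive, and bounded by the sum of its entries. Hence $\cN(m^+)\le2\cN(m^-)+CE^2$. In view of \eqref{eq:up} and \eqref{eq:low}, part (ii) follows once we show that
\begin{equation}\label{eq:MN}
c_k\,\cN(m^-)\le M^2\le C_k\,\cN(m^+).
\end{equation}

For the upper bound, note that $\mu$ is carried by $\Omega'$. Each $x\in\Omega'$ lies in some $B_j\subset H_i^*$, and there $\ell(x)\le C_kd_i$. If moreover $|\bar y(x)-s|\le\delta\le a(x)\ell(x)$, then $\delta\le D|I_i|$ and $s\in DI_i$, for some $D=C_k$. Since $\mu(H_i^*)\le C_km_i^+|I_i|^{2-2\tau}$, we obtain
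\[
\delta^{2\tau-3}\mu\{|\bar y-s|\le\delta\le a\ell\}
\le C_k\sum_{\substack{I:\ s\in DI\\ D|I|\ge\delta}}\Big(\frac{\delta}{|I|}\Big)^{2\tau-3}\frac{m_I^+}{|I|}
\le C_k\max_{DI\ni s}\frac{m_I^+}{|I|}.
\]
The last step uses $2\tau-3>0$ and the fact that at most $D+1$ intervals of each length occur. Lemma \ref{lem:dyadic}(a) gives the upper bound in \eqref{eq:MN}.

For the lower bound, fix $I$ with $m_I^->0$. By Step 4, $I\subset S$. Let $\delta=c_0|I|$, where $c_0$ is a small negative power of $2$ that depends only on $k$. Cut $I$ into intervals of length $\delta/2$. One of them, $I'$, satisfies
\[
\sum_{i:\ I_i=I,\ s_i\in I'}m_i^-\ge c_0m_I^-/2 .
\]
For each index in this sum, the ball $B(z_i,\delta/(4a_i))$ lies in $B(z_i,d_i/2)$. On it, $|\bar y-s_i|\le\delta/2$ and $a\ell\ge c_ka_id_i\ge\delta$. These balls are disjoint, and each has $\mu$-measure at least $c_km_i^-|I|^{2-2\tau}$. Consequently $\cM\ge c_km_I^-/|I|$ on $I'$. Apply this to the maximal intervals with $m_I^-/|I|>t$, which are disjoint. We find that $|\{\cM>c_kt\}|$ is at least $c_0/2$ times their total length. Integration over $t$ completes the proof of \eqref{eq:MN}.

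\smallskip\noindent\emph{Step 6: size of the remainder.} For an interval $T\subset S$ and $\delta\le|T|$, Fubini's theorem gives
\begin{equation}\label{eq:weak}
\delta^{2\tau-2}\,\mu\{\bar y\in T,\ a\ell\ge\delta\}\le\int_T\cM(s)\dd s .
\end{equation}
If $a\ell\le|T|$ on $\Omega$, this holds for all $\delta>0$. We use it with $T=S$.

If $p_x\ge\kappa$ on $\Omega$, then $\mathrm d\mu\ge c\dd x$. Hence $|\{x\in\Omega:\ell\ge t\}|\le CM^2t^{2-2\tau}$, and
\[
E^2\le CM^2\int_0^ht^{2\alpha-1}\dd t\le Ch^{2\alpha}M^2 .
\]
In general, $\mathrm d\mu\le C\dd x$, and $\mu(\Omega)\ge c$ because $\int_\Omega w\dd x=|S|$. At least half of the mass of $\mu$ therefore lies at distance $cN^{-1/n}$ or more from $X$. Lemma \ref{lem:zeros} and \eqref{eq:weak} give $M\ge cN^{-(\tau-1)/n}$. Since $E\le Ch^{\tau-1+\alpha}$, the second alternative in (iii) also yields $E\le Ch^\alpha M$. With (i) and (ii), this proves \eqref{eq:main}. $\blacksquare$

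\medskip
A simpler criterion is available at the price of a logarithm. Define
\begin{equation}\label{eq:J}
J^2\triangleq\int(a\ell)^{2\tau-2}\dd\mu=\int_\Omega\Big(\frac{p_x}{p_{\bar y}(\bar y)\,|\nabla\bar y|}\Big)^2\,\bar\sigma^{\,2+(n-2)/\nu}\dd x .
\end{equation}
Let $\delta_1$ be the maximum of $a\ell$ on $\Omega$, and let $\delta_0$ be a median of $a\ell$ under $\mu$. Then
\begin{equation}\label{eq:JM}
\tfrac12M^2\le J^2\le\big(2+(2\tau-2)\log(\delta_1/\delta_0)\big)M^2 .
\end{equation}
For the first inequality, integrate the bound $\cM(s)\le\int_{|\bar y-s|\le a\ell}(a\ell)^{2\tau-3}\dd\mu$ over $s$. For the second, apply \eqref{eq:weak} to both terms on the right of
\[
J^2\le\delta_0^{2\tau-2}\mu(\Omega)+(2\tau-2)\int_{\delta_0}^{\delta_1}\delta^{2\tau-3}\mu\{a\ell\ge\delta\}\dd\delta .
\]
For $n=2$, $J^2$ is the likelihood-weighted criterion with the weight $w$ replaced by $w^2/|\nabla\bar y|^2$.

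\subsection{Optimal allocation of samples}
We remain in setting (M), and ask how small $Q$ can be made with $N$ samples of a fixed $2\kappa$-regular response $y$. As $h\to0$, the bound $|y-\bar y|\le h^\nu$ and the Arzel\`a--Ascoli theorem give $\bar y\to y$ in $C^1(U)$. By Lemma \ref{lem:lin}(b), $p_{\bar y}\to p_y$ uniformly on $S$. Thus $\bar y$ is eventually $\kappa$-regular.

In this subsection $\Omega,a,w,\mu$ are built from $y$, and a bar marks objects built from $\bar y$. Let $\mathcal S$ denote surface measure (counting measure if $n=1$), and put
\[
\beta=\frac{n}{2\tau-2},\qquad F=w^2a^{-2\tau-n},\qquad \mathrm d\mu_s=Fa^{n-1}\dd\mathcal S\ \text{ on }\{x\in\Omega:y(x)=s\}.
\]
By the coarea formula, $\mu=\int_S\mu_s\dd s$. We rank the points of each level set by
\[
R(x)=\mu_{y(x)}\{F\le F(x)\},\qquad\text{and put}\qquad\Theta(s)=\int_{y=s}a^{n-1}R^\beta\dd\mathcal S .
\]
Note that $\mu_s\{R\le t\}\le t$ for all $t\ge0$. Since $\mu_s\ne0$, the bounded function $\Theta$ is positive. The optimal sampling density and its total mass will be
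\begin{equation}\label{eq:pi}
\pi=a^nR^\beta\,\Theta(y)^{-\beta/(1+\beta)},\qquad
\Gamma=\int_\Omega\pi\dd x=\int_S\Theta^{1/(1+\beta)}\dd s .
\end{equation}

Fix a cube $V$ that contains a neighborhood of $U$. The following \emph{two-stage rule} requires no knowledge of $y$. First, sample the finest regular grid in $V$ with at most $N/2$ points, and let $\bar y_1$ be the predictive mean. Second, sample at most $N/2$ further points, chosen to minimize $M$ within a factor $2$. Here $M$ is computed from $\bar y_1$ and from the predictive variance of the combined design.

\begin{theorem}\label{thm:design}
Let $Q_N^*=\Gamma^{1/2}(\Gamma/N)^{(\tau-1)/n}$.
\begin{enumerate}
\item[(i)] Every sequence of designs with at most $N$ points and $h\to0$, however chosen, satisfies $\liminf_{N\to\infty}Q/(rQ_N^*)\ge c_k$.
\item[(ii)] The two-stage rule satisfies $\limsup_{N\to\infty}Q/(rQ_N^*)\le C_k$.
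\end{enumerate}
\end{theorem}

For the proof we need to know that $M$ is stable. We write $M[z]$ for \eqref{eq:M} computed from a function $z$ in place of $\bar y$, with the same $\ell$.

\begin{lemma}\label{lem:stable}
Let $\eta\to0$ along a sequence of designs with $h=\mathcal O(\eta)$. If $z$ and $z'$ are $\kappa$-regular and $\sup_U|z-z'|=o(\eta)$, then $M[z']^2\le C_kM[z]^2+o(\eta^{2\tau-2})$.
\end{lemma}
\noindent\textbf{Proof: } As above, $\nabla(z-z')\to0$ on $U$ and $p_z-p_{z'}\to0$ on $S$, uniformly. By Lemma \ref{lem:lin}(a), the expression under the supremum in \eqref{eq:M} is at most $C\delta^{2\tau-2}$, and it vanishes unless $\delta=\mathcal O(\eta)$. At a cost $o(\eta^{2\tau-2})$, we may therefore ignore the scales $\delta\le\sup_U|z-z'|$ and the levels $s$ within $\mathcal O(\eta)$ of the endpoints of $S$.

For the remaining $s$ and $\delta$, the set in \eqref{eq:M} for $z'$ is contained in $\{|z-s|\le2\delta,\ |\nabla z|\ell\ge\delta/2\}$. On it, the densities of the measures $\mu[z']$ and $\mu[z]$ differ by $o(1)$. It thus suffices to bound the integral of
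\[
\cM^*(s)=\sup_{\delta>0}\delta^{2\tau-3}\mu[z]\{|z-s|\le2\delta,\ |\nabla z|\ell\ge\delta/2\}
\]
over the remaining levels. Suppose that $\cM^*(s)>t$, as witnessed by $\delta$. Cut $[s-2\delta,s+2\delta]\subset S$ into eight equal intervals. One of them carries at least an eighth of the mass, and on that interval $\cM[z]>4^{-\tau}t$. The weak-type Hardy--Littlewood inequality gives $|\{\cM^*>t\}|\le C_k|\{\cM[z]>4^{-\tau}t\}|$. Integrate over $t$. $\blacksquare$

We also use a standard construction. Given a positive continuous function $\lambda$ on $V$, cut $V$ into finitely many cubes so that $\lambda$ varies by a factor at most $2$ over any two adjacent ones. Place on each cube a grid of spacing comparable to $\eta\lambda$. We call the result a \emph{design of spacing $\eta\lambda$}. For small $\eta$ it has at most $C_k\eta^{-n}\int_V\lambda^{-n}\dd x$ points. By Lemma \ref{lem:zeros}, $\ell\le C_k\eta\lambda$ on $U$, and $\ell\ge c_k\eta\lambda$ on the middle half of every grid cell. Optimizing over such point densities is familiar from quantization theory \cite{GL}.

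\medskip
\noindent\textbf{Proof of Theorem \ref{thm:design}: } (i) Add to the design the finest regular grid in $V$ with at most $N$ points, with the outputs predicted by $\bar y$. This leaves $\bar y$ unchanged and does not increase $Q$. Now $h=\mathcal O(N^{-1/n})$, so Theorem \ref{thm:main} gives $Q/r\ge c_kM-o(Q_N^*)$. It remains to bound $M$ from below.

Fix $t_1>0$ and a partition of $S$ into equal intervals $T$. Put
\[
M_T^2=\int_T\cM\dd s,\qquad\bar u_T(t)=\bar\mu\{\bar y\in T,\ \bar F<1/t\}.
\]
The Voronoi cells of the design cut the set $\{x\in U:\bar y\in T\}$ into $N_T$ nonempty pieces, whose diameters tend to zero. Let $F_j$ be the supremum of $\bar F$ on the $j$th piece. For large $N$ we have $\sum_TN_T\le4N$. By equicontinuity, $\bar a$ then varies by a factor at most $2$ on each piece, and a piece that meets $\{\bar F<1/t\}$ with $t\le t_1$ has $F_j<2/t$.

If $\bar u_T(t)>0$, define $\delta$ by $\delta^{2\tau-2}=2M_T^2/\bar u_T(t)$. By \eqref{eq:weak}, at least half of the mass $\bar u_T(t)$ lies where $\bar a\ell<\delta$. There $\bar a\dist(x,X)\le C_k\delta$. Since $\mathrm d\bar\mu=\bar F\bar a^n\dd x$, it follows that
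\[
\bar u_T(t)\le C_k\delta^n\sum_jF_j1_{\{F_j<2/t\}},\qquad 0<t\le t_1 .
\]
Substitute $\delta^n=(2M_T^2/\bar u_T(t))^\beta$ and integrate over $t$. Each term of the sum contributes at most $2$, so $\int_0^{t_1}\bar u_T^{1+\beta}\dd t\le C_kM_T^{2\beta}N_T$. H\"older's inequality gives
\[
\sum_T\Big(\int_0^{t_1}\bar u_T^{1+\beta}\dd t\Big)^{1/(1+\beta)}\le C_k\,(M^{2\beta}N)^{1/(1+\beta)} .
\]
By Fatou's lemma, $\liminf_N\bar u_T(t)\ge\int_T\mu_s\{F<1/t\}\dd s$. Let $N\to\infty$, then $t_1\to\infty$, and then refine the partition. Lebesgue's differentiation theorem and Fatou's lemma yield
\[
\int_S\Big(\int_0^\infty\mu_s\{F<1/t\}^{1+\beta}\dd t\Big)^{1/(1+\beta)}\mathrm ds\le C_k\liminf_{N\to\infty}(M^{2\beta}N)^{1/(1+\beta)} .
\]
The left-hand side is at least $\Gamma$. Indeed, $R=0$ where $F=0$, and so
\[
\Theta(s)=\int\frac{R^\beta}{F}\dd\mu_s=\int_0^\infty\!\!\int_{F<1/t}R^\beta\dd\mu_s\dd t\le\int_0^\infty\mu_s\{F<1/t\}^{1+\beta}\dd t .
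\]
Thus $\liminf_NM^{2\beta}N\ge c_k\Gamma^{1+\beta}$, which proves (i).

(ii) We first construct a good comparison design, using $y$. By approximating $\Theta^{1/(1+\beta)}$ plus a small constant, choose a continuous $\vartheta>0$ on $S$ with
\[
\int_S\vartheta\dd s<2\Gamma,\qquad\int_S\vartheta^{-\beta}\Theta\dd s<2\Gamma .
\]
By the implicit function theorem, $s\mapsto\mu_s$ is weakly continuous. Hence $R$ is upper semicontinuous, and is a decreasing limit of positive continuous functions. We can therefore choose a positive continuous $\tilde R\ge R$ such that the function $\lambda$ defined by $(a\lambda)^{2\tau-2}=\vartheta(y)/\tilde R$ satisfies
\[
\int_\Omega\lambda^{-n}\dd x=\int_\Omega a^n\tilde R^\beta\vartheta(y)^{-\beta}\dd x<2\Gamma .
\]
Extend $\lambda$ to a positive continuous function on $V$ with $\int_V\lambda^{-n}\dd x<3\Gamma$. For $\eta=C_k(\Gamma/N)^{1/n}$ and large $N$, a design of spacing $\eta\lambda$ has at most $N/2$ points. Let $X^*$ be its union with the first-stage grid.

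For $X^*$ we have $\ell\le C_k\eta\lambda$. So $a\ell\ge\delta$ implies $R\le C_k\vartheta(y)(\eta/\delta)^{2\tau-2}$, and hence
\[
\mu_{s}\{a\ell\ge\delta\}\le C_k\,\vartheta(s)\,(\eta/\delta)^{2\tau-2}.
\]
Only scales $\delta=\mathcal O(\eta)$ contribute to \eqref{eq:M}. Thus $\cM[y](s)\le C_k\eta^{2\tau-2}(\vartheta(s)+o(1))$ uniformly in $s$, and $M[y](X^*)\le C_kQ_N^*$ for large $N$.

Let $X$ be the design chosen by the two-stage rule, and $\bar y$ its predictive mean. Both $\bar y_1$ and $\bar y$ differ from $y$ by $\mathcal O(\eta^\nu)=o(\eta)$ on $U$. Up to terms $o(Q_N^*)$, we obtain
\[
Q/r\le C_kM[\bar y](X)\le C_kM[\bar y_1](X)\le C_kM[\bar y_1](X^*)\le C_kM[y](X^*)\le C_kQ_N^* .
\]
The first inequality is Theorem \ref{thm:main}, the second and fourth are Lemma \ref{lem:stable}, and the third is the definition of the rule. $\blacksquare$

The density \eqref{eq:pi} simplifies when $F$ is constant on each level set, as in radially symmetric problems with $p_x>0$ on $\Omega$. Then $\Theta=R^{1+\beta}/F$, and
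\[
\pi=\Big(\frac{p_x}{p_y(y)\,|\nabla y|}\Big)^{n/(\nu+n-1)} .
\]
The likelihood ratio is thus divided by the slope of the response, and its exponent is fixed by the dimension and the kernel. For a monotone response of a single input we have $w=a$, so $\pi=1$. In that case uniform sampling of $\Omega$ is optimal in the sense of Theorem \ref{thm:design}, whatever the input pdf.

\section{Analytical illustration}\label{sec:ex}
We compare $Q$ with weighted integrals of the predictive standard deviation in two families of examples. The radius $r$ is fixed, and $\asymp$ denotes equality up to constant factors.

\subsection{Monotone response to a single input}
The first example applies to both classes of kernels, and in particular to the Gaussian kernel.

\begin{proposition}\label{prop:1d}
Let $n=1$, let $K$ be an interval, and let $\bar y$ be $\kappa$-regular with $\bar y'\ge\kappa$ on $U$. Suppose that the endpoints of $\Omega$ belong to $X$, and let $\Delta$ be the largest gap between consecutive design points in $\Omega$. If $\sup_U\bar\sigma$ is small, then
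\[
Q\ge cr\max\Big\{\Delta^{-1/2}\|\bar\sigma\|_{L^2(\Omega)},\ \sup_\Omega\bar\sigma\Big\},\qquad Q_B\le C\|\bar\sigma\|_{L^2(\Omega)} .
\]
\end{proposition}
\noindent\textbf{Proof: } We have $p_{\bar y}(\bar y)=p_x/\bar y'$. Hence $\Omega\subset K$, and $p'_{\bar y}(\bar y)$ is bounded in $L^2(\Omega)$. This gives the bound on $Q_B$.

Let $y=\bar y+g$ with $g\in\Hz$ and $\|g\|\le r$. Since $g$ is small on $U$ and $g'$ is uniformly H\"older, $g'$ is small on $K$, and $y$ is increasing there. The distribution functions then satisfy $P_y(y(x))=P_{\bar y}(\bar y(x))$ on $K$. For a gap $T$ we have $y(T)=\bar y(T)\subset S$. The difference $P_y-P_{\bar y}$ vanishes at the ends of this interval, and at $y(x)$ it has modulus at least $\kappa|g(x)|$. Both pdfs are bounded on $S$, so
\[
\mathbb D(p_y,p_{\bar y})\ge c\,\|p_y-p_{\bar y}\|_{L^1(S)}\ge c\sum_T\max_T|g| .
\]
Let $\xi_T$ maximize $\bar\sigma$ on $T$. For some choice of signs, $g_0=\sum_T\pm\bar k(\cdot,\xi_T)$ satisfies $\|g_0\|^2\ge\sum_T\bar\sigma(\xi_T)^2$. We may assume $g_0\ne0$. With $g=rg_0/\|g_0\|$ we get $\sum_T|g(\xi_T)|\ge\langle g,g_0\rangle_{\Hk}=r\|g_0\|$. Finally, $\sum_T\bar\sigma(\xi_T)^2$ is at least $\Delta^{-1}\|\bar\sigma\|_{L^2(\Omega)}^2$ and at least $\sup_\Omega\bar\sigma^2$. $\blacksquare$

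As the design fills $U$, each of $Q_B$, $(\int_\Omega w\bar\sigma^2\dd x)^{1/2}$ and $\sup_\Omega\bar\sigma^2$ is therefore $o(Q)$. So \eqref{eq:SB} fails even as an upper bound up to a constant.

\subsection{Regular and graded designs in several dimensions}
We return to setting (M). Fix a $\kappa$-regular predictive mean $\bar y$ whose pdf is not constant on $S$. Add to its design a grid of spacing $\eta\to0$ in $V$, with the outputs predicted by $\bar y$. Then $\bar\sigma\le C\eta^\nu$ on $U$. Outside a set of any prescribed small volume, $\bar\sigma$ is also at least a constant times $\eta^\nu$. Hence $Q_B\asymp\eta^\nu$. Theorem \ref{thm:main}, together with \eqref{eq:weak} and \eqref{eq:JM}, gives $Q\asymp\eta^{\tau-1}$. Therefore
\[
Q/Q_B\asymp\eta^{\,n/2-1}.
\]
On these designs \eqref{eq:SB} has the correct order only for $n=2$, which is the dimension of both numerical examples in \cite{SB}. For $n\ge3$ it overestimates the error by an unbounded factor.

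The next result shows that, for $n\ge2$, a different weight or power cannot repair the formula. We write $x^{(1)},x^{(2)}$ for the first two coordinates of $x$.

\begin{proposition}\label{prop:mirror}
Let $n\ge2$, let $K=[-2,2]^n$, and let $p_x>0$ in the interior of $K$. Let $\|y\|\le1$, with $y=c_1x^{(1)}$ on $U$ for some $c_1>0$, and let $S=[-c_1,c_1]$. For $0<\epsilon<1/2$ and $j=1,2$, let $X_j$ be a design of spacing $\eta\,(|x^{(j)}|+\epsilon)^{-1/(2\tau-2)}$. Fix $p>0$, and a bounded weight $W\ge0$ that is bounded away from zero near the origin. If $\eta$ is small enough, depending on $\epsilon$, then
\[
\int_UW\bar\sigma_{X_1}^p\dd x\asymp\int_UW\bar\sigma_{X_2}^p\dd x,\qquad\text{but}\qquad\frac{Q(X_1)}{Q(X_2)}\ge c\sqrt{\log(1/\epsilon)},
\]
with constants independent of $\epsilon$ and $\eta$.
\end{proposition}
\noindent\textbf{Proof: } Both integrals are comparable to $\eta^{\nu p}\int_0^1(t+\epsilon)^{-\nu p/(2\tau-2)}\dd t$. By Theorem \ref{thm:main}(i),(ii) and Lemma \ref{lem:stable}, $Q/r$ is comparable to $M[y]$ for both designs, up to terms $o(\eta^{\tau-1})$.

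For $X_2$, the condition $a\ell\ge\delta$ forces $|x^{(2)}|\le C(\eta/\delta)^{2\tau-2}$. Hence $\mu\{|y-s|\le\delta\le a\ell\}\le C\delta(\eta/\delta)^{2\tau-2}$, and $M[y]^2\le C\eta^{2\tau-2}$.

For $X_1$, take an integer $l\ge0$ with $2^{-l}\ge\epsilon$. Let $T=[c_12^{-l-1},c_12^{-l}]$ and $\delta=c\,\eta\,2^{l/(2\tau-2)}$. Then $\mu\{y\in T,\ a\ell\ge\delta\}\ge c\,2^{-l}$, so \eqref{eq:weak} gives $\int_T\cM[y]\dd s\ge c\eta^{2\tau-2}$. Summing over $l$ gives $M[y]^2\ge c\eta^{2\tau-2}\log(1/\epsilon)$. $\blacksquare$

The two designs differ only in whether their coarse region runs along the level sets of the response or across them. The maximum over scales in \eqref{eq:M} detects this difference, and a weighted integral does not. Since $J$ is comparable on the two designs, the example also shows that the logarithm in \eqref{eq:JM} cannot be removed.

\section{Conclusions}
We have replaced the asymptotic formula of \cite{SB} for the worst-case log-pdf error of a GPR surrogate. The correct first-order term is the norm $A$ of an operator that differentiates the surrogate error across level sets. For Mat\'ern kernels, under either condition of Theorem \ref{thm:main}(iii), this term is asymptotically exact and is equivalent to the explicit functional $M$ of the predictive variance. Minimizing $M$ after a pilot stage is asymptotically optimal, for each regular response, up to a factor that depends only on the kernel.

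The analysis assumes exact data, a compactly supported input pdf, and an output interval without critical values. For the Gaussian kernel we have proved only an additive remainder, and an explicit counterpart of $M$ remains open. It would also be of interest to know whether choosing one point at a time with $M$ attains the bound of Theorem \ref{thm:design}.

\end{document}
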